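\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\rank}{\operatorname{rank}}

\title{Global Optimality in Distributed Low-rank Matrix Factorization\\ without a Boundedness Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
DGD+LOCAL is a distributed gradient method for factorizing a low-rank matrix whose columns are spread over a network. It is known to reach a global minimizer with exact consensus, but only conditionally on its iterates remaining in a prescribed ball. We remove this condition. For stepsize $\mu$, spectral gap $\gamma$, and a random initialization of any scale, the iterates stay bounded and converge to a global minimizer with exact consensus, except with probability $Ce^{-c\gamma/\mu}$. The rate is linear when the rank is specified exactly. For small Gaussian initializations, we also obtain polynomial bounds on the stepsize and the number of iterations. In a rank-one example, the iterates leave any given ball with probability at least $e^{-C\gamma/\mu}$, so the exponent has the optimal order. In the same example they diverge from an open set of initial points, however small the stepsize. An unconditional almost-sure guarantee is therefore impossible.
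\end{abstract}

\section{Introduction}

Gradient descent is remarkably reliable on the nonconvex objective $\|UV^\T-Y\|_F^2$. Each critical point is a global minimizer or a strict saddle~\cite{zhu18,li20}, and random initialization avoids strict saddles~\cite{lee16}. Although the sublevel sets are unbounded, the gradient flow conserves the \emph{imbalance} $U^\T U-V^\T V$~\cite{du18}, which keeps its trajectories bounded. Josz~\cite{josz23} deduced that, on any bounded set of initial points, gradient descent with a small enough constant stepsize converges to a global minimizer almost surely. Ye and Du~\cite{ye21} proved polynomial bounds for small Gaussian initializations.

Less is known when $Y=[Y_1\ \cdots\ Y_J]$ is \emph{distributed} over $J$ nodes. For this setting, Zhu, Li, Yang, Tang and Wakin~\cite{zhu18,zhu19} introduced DGD+LOCAL, a version of distributed gradient descent (DGD)~\cite{nedic09}. Node $j$ holds a copy $U^j$ of $U$, which it averages with its neighbors, and a private block $V_j$ of $V$. Their main theorem~\cite[Theorem 9]{zhu18} assumes $\rank(Y)\le r$, where $r$ is the number of columns of $U$, and a stepsize
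\begin{equation}\label{eq:old}
\mu<\frac{1-2\omega}{\max_j\,\big[(212+64\pi)\rho^2+34\|Y_j\|_F+(4+4\pi)\|Y_j\|_F^2/\rho^2\big]}.
\end{equation}
Here $\omega<\frac12$ is the largest total weight that a node gives to its neighbors. The theorem also \emph{assumes} that, with positive probability, all iterates and limit points lie in the open ball of radius $\rho$. \emph{Conditioned on that event}, it gives almost sure convergence to a global minimizer with exact consensus. It provides neither the probability of the event nor a rate.

The centralized theory does not fill this gap. DGD+LOCAL is gradient descent on a penalized objective, but the penalty scales like $1/\mu$, so small-stepsize theorems for a fixed objective do not apply. Moreover, averaging destroys the conservation law: the imbalance drifts for as long as the nodes disagree.

In this paper we determine what happens without the conditioning. Let $\gamma$ be the spectral gap of the network.
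\begin{itemize}
\item Theorem~\ref{thm:main} gives boundedness, exact consensus and global optimality with probability at least $1-Ce^{-c\gamma/\mu}$, for any bounded initial density on any ball. The rate is linear if $\rank(Y)=r$, and the objective decays like $k^{-2}$ or faster if $\rank(Y)<r$.
\item Theorem~\ref{thm:poly} gives these conclusions with polynomial constants for small Gaussian initializations.
\item Theorem~\ref{thm:lower} shows that the order $\gamma/\mu$ of the exponent is optimal. It also shows that the theorem of~\cite{zhu18} becomes false if the conditioning is simply deleted, however much~\eqref{eq:old} is tightened.
\end{itemize}
The main proof compares two time scales, where time means $\mu$ times the iteration count. The imbalance needs time of order $\gamma/\mu$ to drift appreciably. On the other hand, the initial points that are still held up by saddles at time $t$ have volume $O(e^{-ct})$.

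To our knowledge these are the first unconditional global guarantees for DGD+LOCAL on this problem. Li et al.~\cite{li20} extended the landscape results of~\cite{zhu18} to restricted strongly convex losses, but did not bound the iterates. Daneshmand, Scutari and Kungurtsev~\cite{dsk20} showed that DGD reaches a neighborhood of a second-order critical point, under coercivity or outward-gradient conditions that fail here. Maros and Scutari~\cite{maros23} treated symmetric matrix sensing from small initialization, where there is no imbalance and there are no private variables. On the negative side, Hong et al.~\cite{hong22} showed that DGD can diverge for two local costs that sum to zero. In our example the local costs are identical and nonnegative, and divergence starts arbitrarily close to the origin.

Section~\ref{sec:general} develops a quantitative saddle-avoidance theorem for general analytic objectives. Section~\ref{sec:mf} applies it to matrix factorization and contains the three results above. The longer proofs are in the appendices.

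\section{General Analysis of DGD+LOCAL}\label{sec:general}

Let $J\ge2$ and let $f_1,\dots,f_J$ be real analytic. To minimize $\sum_jf_j(x,y_j)$, DGD+LOCAL iterates
\begin{equation}\label{eq:dgd}
\begin{aligned}
x^j(k+1)&=\textstyle\sum_{i}\widetilde w_{ji}x^i(k)-\mu\nabla_xf_j(x^j(k),y_j(k)),\\
y_j(k+1)&=y_j(k)-\mu\nabla_yf_j(x^j(k),y_j(k)).
\end{aligned}
\end{equation}
Throughout, $\widetilde W=\{\widetilde w_{ji}\}$ is symmetric, stochastic and positive semidefinite, with spectral gap $\gamma=1-\lambda_2(\widetilde W)\in(0,1]$. By Gershgorin's theorem, this covers all connected networks with $\omega=\max_j\sum_{i\ne j}\widetilde w_{ji}<\frac12$. We put
\[
\eps=\mu/\gamma\ \ge\ \mu .
\]
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $B_R$ for the closed ball of radius $R$ about the origin. Positive constants $c,C$ may change from line to line. They never depend on $\mu$ or $\widetilde W$.

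\subsection{Relation to Gradient Descent}

Let $z=(x^1,\dots,x^J,y_1,\dots,y_J)$ and $F(z)=\sum_jf_j(x^j,y_j)$. Let $\cW$ act as $\widetilde W$ on the copies $x^j$ and as the identity on the $y_j$. Then~\eqref{eq:dgd} reads $z_{k+1}=\cW z_k-\mu\nabla F(z_k)$. Let $\Pi$ be the orthogonal projector onto the consensus subspace $\cS=\{x^1=\dots=x^J\}$, and write $z=p+q$ with $p=\Pi z$. The restriction $h=F|_\cS$ is the centralized objective, up to a linear change of variables.

We use two descriptions of the iteration. First, as observed in~\cite{zhu18}, it is gradient descent with stepsize $\mu$ on
\begin{equation}\label{eq:g}
g=F+\chi,\qquad \chi(z)=\frac1{2\mu}\langle q,(I-\cW)q\rangle\ge\frac{\|q\|^2}{2\eps}.
\end{equation}
Second, its consensus component performs perturbed gradient descent on $h$:
\begin{equation}\label{eq:pq}
p_{k+1}=p_k-\mu\nabla h(p_k)+\mu\xi_k,\qquad q_{k+1}=\cW q_k-\mu(I-\Pi)\nabla F(z_k),
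\end{equation}
where $\xi_k=\Pi(\nabla F(p_k)-\nabla F(z_k))$. Given $R$, let $L\ge1$ bound the norms of the first three derivatives of $F$ on $B_R$. The following estimates are of a standard type; compare~\cite{yuan16}.

\begin{lem}\label{lem:basic}
Suppose $\eps\le1/L$ and $z_0,\dots,z_{k-1}\in B_R$. The following hold with $C$ polynomial in $R,L,J$.
\begin{enumerate}
\item[(a)] $\|q_k\|\le(1-\gamma)^k\|q_0\|+L\eps$. If $\mu k\ge1$, then $\|q_k\|\le C\eps$ and $\chi(z_k)\le C\eps$.
\item[(b)] $\sum_{i<k}\mu\|\xi_i\|\le C\eps(1+\mu k)$ and $\sum_{i<k}\mu\|\xi_i\|^2\le C\eps(1+\eps\mu k)$.
\item[(c)] If the first two derivatives of $\Phi:\cS\to\R$ are bounded by $L_\Phi$ on $\cS\cap B_{R+1}$, then
\[
\Big|\Phi(p_k)-\Phi(p_0)+\mu\sum_{i<k}\langle\nabla\Phi(p_i),\nabla h(p_i)\rangle\Big|\le CL_\Phi\,\eps(1+\mu k).
\]
\end{enumerate}
\end{lem}

\begin{proof}
By~\eqref{eq:pq}, $\|q_{i+1}\|\le(1-\gamma)\|q_i\|+\mu L$, which gives the first bound. If $\mu k\ge1$ and $0\le\lambda<1$, then $\lambda^k\le 1/(k(1-\lambda))\le\mu/(1-\lambda)$. Hence $\|q_k\|\le(R+L)\eps$. In the same way, the component of $q_k$ in the $\lambda$-eigenspace of $\cW$ has norm at most $(R+L)\mu/(1-\lambda)$. Summing over the eigenvalues $\lambda\le1-\gamma$ gives $\chi(z_k)\le J(R+L)^2\eps$. Part (b) follows from (a) and $\|\xi_i\|\le L\|q_i\|$. Part (c) follows from Taylor's theorem, part (b), and $\|p_{i+1}-p_i\|\le\mu L\le1$.
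\end{proof}

\subsection{Algorithmic Analysis}

Up to time $1/\eps$, a bounded consensus trajectory has bounded length, uniformly in the stepsize and the weights.

\begin{prop}\label{prop:length}
For every $R$ there is $\Lambda=\Lambda(F,R)>0$ with the following property. If $\eps\le1/(2L)$, $\mu K\le1/\eps$ and $z_0,\dots,z_K\in B_R$, then $\sum_{k<K}\|p_{k+1}-p_k\|\le\Lambda$.
\end{prop}

Proposition~\ref{prop:length} is a perturbed version of the length bounds of Kurdyka~\cite{kurdyka98} and Josz~\cite{josz23}; see Appendix~\ref{app:length} for the proof. It leads to a tail bound on the time lost at strict saddles, that is, at critical points where the Hessian has a negative eigenvalue. The saddles may be degenerate and non-isolated.

\begin{thm}\label{thm:escape}
Let $\cK\subseteq\cS\cap B_R$ be a compact set in which every critical point of $h$ is a strict saddle. Let
\[
\cA_K=\{z_0:\ z_k\in B_R\text{ for }0\le k\le K,\ \text{ and }\ p_k\in\cK\text{ for }1/\mu\le k\le K\}.
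\]
There are $c,C$, depending only on $F$, $R$ and $\cK$, such that $\operatorname{vol}(\cA_K)\le Ce^{-c\mu K}$ whenever $\mu K\le1/\eps$.
\end{thm}

The proof is in Appendix~\ref{app:escape}. It uses the observation of Jin et al.~\cite{jin17} that the points stuck near a saddle form a thin set. Since no noise is injected here, that set must be pulled back to time zero. Averaging contracts volume too quickly for a direct pullback, and may even be singular, so we work on the slices where $q_0$ is fixed.

\section{Analysis of Distributed Matrix Factorization}\label{sec:mf}

We now turn to the problem
\begin{equation}\label{eq:mf}
\operatorname*{minimize}_{U\in\R^{n\times r},\,V\in\R^{m\times r}}\ \|UV^\T-Y\|^2,\qquad \rank(Y)\le r,
\end{equation}
whose optimal value is zero. We need one known fact about its landscape.

\begin{thm}[{\cite[Theorem 8]{zhu18}; see also \cite[Theorem III.1]{li20}}]\label{thm:landscape}
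Every critical point of~\eqref{eq:mf} with $UV^\T\ne Y$ is a strict saddle.
\end{thm}

\subsection{Distributed Problem Formulation}

Node $j$ stores $Y_j\in\R^{n\times m_j}$, with $m_j\ge1$, and the corresponding $m_j$ rows $V_j$ of $V$. With $f_j(U,V_j)=\|UV_j^\T-Y_j\|^2$ and $E_j=U^jV_j^\T-Y_j$, one step of~\eqref{eq:dgd} is the simultaneous update
\begin{equation}\label{eq:alg}
U^j\leftarrow\sum_i\widetilde w_{ji}U^i-2\mu E_jV_j,\qquad V_j\leftarrow V_j-2\mu E_j^\T U^j .
\end{equation}
Let $\bar U=\frac1J\sum_jU^j$ and $A=\sqrt J\,\bar U$. Then $(A,V)$ are orthonormal coordinates on $\cS$. The centralized objective and the imbalance are
\[
h(p)=\|\bar UV^\T-Y\|^2=J^{-1}\|AV^\T-\sqrt JY\|^2,\qquad D(p)=A^\T A-V^\T V .
\]
Because $A^\T\nabla_Ah=(\nabla_Vh)^\T V$, the derivative of $D$ in the direction $\nabla h$ vanishes.

Let $\sigma$ be the smallest nonzero singular value of $Y$, with $\sigma=1$ if $Y=0$. The proofs of the next three propositions use no compactness argument. All their constants, and the reciprocals of those constants, are bounded by fixed polynomials in $J$, $r$, $\|Y\|$, $1/\sigma$ and the given radius.

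\begin{prop}\label{prop:bounded}
For every $\rho>0$ there are $R_0\ge\rho+1$ and $c_0\in(0,1]$ such that $z_k\in B_{R_0}$ whenever $z_0\in B_\rho$, $\eps\le c_0$ and $\mu k\le c_0/\eps$.
\end{prop}

\begin{proof}
The function $\Phi=h+\|D\|^2$ satisfies $\langle\nabla\Phi,\nabla h\rangle\ge0$. As in~\cite[Example 1]{josz23},
\[
\|p\|^4\le2r\big(\|A^\T A\|^2+\|V^\T V\|^2\big)=2r\big(\|D\|^2+2J\|\bar UV^\T\|^2\big).
\]
So $\{\Phi\le1+\max_{\cS\cap B_\rho}\Phi\}$ lies in a ball $B_{R'}$. Put $R_0=R'+\rho+1$. If $z_0,\dots,z_{k-1}\in B_{R_0}$ and $c_0$ is small, Lemma~\ref{lem:basic} gives $\Phi(p_k)\le\Phi(p_0)+1$ and $\|q_k\|\le\rho+1$. Hence $z_k\in B_{R_0}$, and the claim follows by induction.
\end{proof}

To go beyond this finite horizon, we need a gradient inequality for $g$ that is uniform in the weight of the penalty. Set $\theta=\frac12$ if $\rank(Y)=r$, and $\theta=\frac34$ otherwise.

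\begin{prop}\label{prop:loj}
For every $R\ge1$ there are $\tau,c\in(0,1]$ such that $\|\nabla g(z)\|\ge c\,g(z)^\theta$ whenever $\eps\le1$, $z\in B_R$ and $g(z)\le\tau$.
\end{prop}

We prove Proposition~\ref{prop:loj} in Appendix~\ref{app:loj}. The classical capture argument (see~\cite{absil05}) now applies with uniform constants.

\begin{prop}\label{prop:trap}
For every $R_0$ there are $\tau_0,c,C>0$ with the following property. Suppose $\eps\le\tau_0$, $z_0,\dots,z_{k_*}\in B_{R_0}$, $1\le\mu k_*\le t$ and $h(p_{k_*})\le\tau_0$. Then all iterates lie in $B_{R_0+1}$ and converge to a point $z^\star$ with $g(z^\star)=0$. Moreover, for all $k\ge t/\mu$,
\begin{equation}\label{eq:rates}
g(z_k)\le\frac{C}{(1+\mu k-t)^2},\qquad\text{and}\qquad \|z_k-z^\star\|\le Ce^{-c(\mu k-t)}\ \text{ if }\rank(Y)=r.
\end{equation}
\end{prop}

\begin{proof}
Take $L$ for the ball $B_{R_0+2}$, apply Proposition~\ref{prop:loj} with $R=R_0+1$, and let $\tau_0\le1/(2L)$. Write $g_k=g(z_k)$. Lemma~\ref{lem:basic}(a) gives $g_{k_*}\le C\tau_0\le\tau$ for small $\tau_0$. If some $g_k$ vanishes, the iteration is stationary from then on.

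Suppose $z_k\in B_R$ and $0<g_k\le\tau$. Then $z_{k+1}\in B_{R+1}$, and on that ball $\nabla^2g\preceq(L+1/\mu)I\preceq\frac3{2\mu}I$. Taylor's theorem and the concavity of $s\mapsto s^{1-\theta}$ give
\[
g_{k+1}\le g_k-\tfrac\mu4\|\nabla g(z_k)\|^2\le g_k-c\mu g_k^{2\theta},\qquad
g_k^{1-\theta}-g_{k+1}^{1-\theta}\ge\tfrac{(1-\theta)\mu}{4}\,g_k^{-\theta}\|\nabla g(z_k)\|^2\ge c\|z_{k+1}-z_k\|.
\]
By induction, the distance travelled after step $k_*$ is at most $C\tau_0^{1-\theta}\le1$, and these inequalities persist. Thus $z_k\to z^\star$, with $\|z_k-z^\star\|\le Cg_k^{1-\theta}$. If $\theta=\frac12$, then $g_{k+1}\le(1-c\mu)g_k$. If $\theta=\frac34$, then $g_{k+1}^{-1/2}\ge g_k^{-1/2}+c\mu/2$. These recursions give $g(z^\star)=0$ and~\eqref{eq:rates}.
\end{proof}

\subsection{Global Convergence}

We can now state the main result.

\begin{thm}\label{thm:main}
Suppose $\rank(Y)\le r$. Let $\rho>0$, and let $z_0$ have a bounded probability density supported in $B_\rho$. There are $R,c,C>0$, depending only on $Y_1,\dots,Y_J$, $r$, $\rho$ and the bound on the density, with the following property. For every weight matrix $\widetilde W$, every stepsize $\mu>0$ and every $t\in[0,\gamma/\mu]$, with probability at least $1-Ce^{-ct}$ the iterates of~\eqref{eq:alg} converge to a point $z^\star$ and satisfy:
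\begin{itemize}
\item Boundedness: $z_k\in B_R$ for all $k$.
\item Consensus: all copies $U^j$ have the same limit $U^\star$.
\item Global optimality: $U^\star V^{\star\T}=Y$, where $V^\star$ is the limit of $V$.
\item Rate: the bounds~\eqref{eq:rates} hold for all $k\ge t/\mu$.
\end{itemize}
In particular, the first three properties hold with probability at least $1-Ce^{-c\gamma/\mu}$.
\end{thm}

\begin{proof}
Take $R_0,c_0$ from Proposition~\ref{prop:bounded} and $\tau_0$ from Proposition~\ref{prop:trap}, and put $R=R_0+1$. If $\eps>\min\{c_0,\tau_0\}$, then $t\le1/\eps$ is bounded by a constant, and the statement is vacuous for large $C$.

Otherwise let $K=\lfloor c_0t/\mu\rfloor$. By Proposition~\ref{prop:bounded}, $z_0,\dots,z_K\in B_{R_0}$. By Theorem~\ref{thm:landscape}, the set $\cK=\{p\in\cS\cap B_{R_0}:h(p)\ge\tau_0\}$ satisfies the hypothesis of Theorem~\ref{thm:escape} with radius $R_0$. Since $c_0t-1\le\mu K\le1/\eps$, the event $z_0\in\cA_K$ has probability at most $Ce^{-ct}$. Outside this event, $h(p_{k_*})<\tau_0$ for some $k_*$ with $1/\mu\le k_*\le K$, and Proposition~\ref{prop:trap} applies. Finally, by~\eqref{eq:g}, the equality $g(z^\star)=0$ means that $z^\star\in\cS$ and $U^\star V^{\star\T}=Y$.
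\end{proof}

\begin{remark}
For a failure probability $\delta\le\frac12$, take $t=c^{-1}\log(C/\delta)$ and $\mu=\gamma/t$. If $\rank(Y)=r$, then $\|z_k-z^\star\|\le\zeta<1$ after $O\big(\gamma^{-1}\log\frac1\delta\log\frac1{\delta\zeta}\big)$ iterations, and the stepsize does not depend on $\zeta$. The proof bounds the volume of the exceptional set in each ball. So for \emph{any} absolutely continuous initialization, the probability of converging to a global minimizer with exact consensus tends to one as $\mu/\gamma\to0$.
\end{remark}

The constants in the probability bound come from compactness and are not explicit. For small Gaussian initializations we can bypass Theorem~\ref{thm:escape}. The normalization $\sigma=1$ below is achieved by rescaling $(Y,z,\mu)$ to $(Y/\sigma,z/\sqrt\sigma,\mu\sigma)$.

\begin{thm}\label{thm:poly}
There is an absolute constant $a$ with the following property. Suppose $1\le\rank(Y)\le r$ and $\sigma=1$. Let $0<\delta\le\frac12$ and $\Gamma=(n+m+r+\|Y\|)/\delta$. Let $z_0$ have independent $\mathcal N(0,\alpha^2)$ entries with $\alpha\le\Gamma^{-a}$, and let $\mu\le\gamma\alpha^2$. Then, with probability at least $1-\delta$, the four properties in Theorem~\ref{thm:main} hold with $t=\Gamma^a\log(1/\alpha)$ and $R=C=1/c=\Gamma^a$.
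\end{thm}

The proof, in Appendix~\ref{app:poly}, uses a symmetrization like that of the centralized analysis in~\cite{ye21}.

\subsection{Limits of the Guarantee}

The failure probability in Theorem~\ref{thm:main} cannot be replaced by zero, even for the simplest data.

\begin{thm}\label{thm:lower}
Let $n=r=1$, and let $m_j=1$ and $Y_j=1$ for all $j$. Suppose that $\gamma\le\frac12$ and that the eigenvalue $1-\gamma$ of $\widetilde W$ has an eigenvector in $\{\pm1\}^J$. (This holds for two nodes with $\widetilde w_{12}=\gamma/2$.)
\begin{enumerate}
\item[(a)] For every $0<\mu\le\gamma/100$ and every $\rho>0$, the ball $B_\rho$ contains a nonempty open set of initial points for which $F(z_k)\to\infty$.
\item[(b)] For all $0<\rho\le R$ there are $c,C$, depending only on $J,\rho,R$, with the following property. If $\mu\le c\gamma$ and $z_0$ is uniform on $B_\rho$, the iterates leave $B_R$ with probability at least $e^{-C\gamma/\mu}$.
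\end{enumerate}
\end{thm}

Appendix~\ref{app:lower} contains the proof.

\begin{remark}
For two nodes with $\gamma=\frac12$, the right side of~\eqref{eq:old} is below $1/200$ for every $\rho$. Part (a) therefore covers every stepsize allowed in~\cite{zhu18}. Together with Theorem~\ref{thm:main}, part (b) shows that in this example the probability of leaving a large fixed ball is $e^{-\Theta(\gamma/\mu)}$ as $\mu/\gamma\to0$. For outright divergence, we show only that its probability is positive and at most $Ce^{-c\gamma/\mu}$.
\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:length}}\label{app:length}

Since $h$ is analytic, the {\L}ojasiewicz gradient inequality (see~\cite{kurdyka98,absil05}) gives, for each $\bar p$, a neighborhood on which $|h-h(\bar p)|^{\vartheta}\le C\|\nabla h\|$ for some $\vartheta\in(0,1)$ and $C$. Cover $\cS\cap B_R$ by finitely many such neighborhoods and put
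\[
\psi(s)=\sum_iC_i|s-h(\bar p_i)|^{-\vartheta_i}\in(0,\infty].
\]
Then $\psi$ is integrable on the interval $I=h(\cS\cap B_R)$, and $\|\nabla h\|\ge1/\psi(h)$ on $\cS\cap B_R$. The truncation $\psi_\eps=\min\{\psi,1/\eps\}$ is continuous.

Let $p(t)$ interpolate linearly between the points $p(\mu k)=p_k$. On $(\mu k,\mu k+\mu)$ put $a=\|\dot p\|$ and $b=\|\xi_k\|$. By~\eqref{eq:pq}, $\|\nabla h(p(t))+\dot p\|\le b+\mu La\le b+a/2$. Therefore
\[
\tfrac{d}{dt}h(p(t))\le-\tfrac12a^2+ab\le-\tfrac14a^2+b^2,\qquad\|\nabla h(p(t))\|\le\tfrac32a+b .
\]
If $a\ge\max\{\eps,b\}$, the second bound gives $\psi_\eps(h(p))\ge2/(5a)$. So in all cases, using $b\le\eps+b^2/\eps$,
\[
a\le\tfrac52\psi_\eps(h(p))\,a^2+\eps+b\le-10\,\psi_\eps(h(p))\tfrac d{dt}h(p)+2\eps+11b^2/\eps .
\]
Integrating over $[0,\mu K]$ bounds the length by $10\int_I\psi+2+\frac{11}\eps\sum_{k<K}\mu\|\xi_k\|^2$. The last term is bounded by a constant, by Lemma~\ref{lem:basic}(b). \qed

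\section{Proof of Theorem~\ref{thm:escape}}\label{app:escape}

\emph{Constants.} Let $d=\dim\cS$. For a critical point $\bar p\in\cK$, let $\alpha(\bar p)\in(0,L]$ be the smallest modulus of a negative eigenvalue of $\nabla^2h(\bar p)$. Cover the critical points in $\cK$ by finitely many open balls $O_l$, centered at critical points $\bar p_l\in\cK$, with radii $\alpha_l/(64L)$, where $\alpha_l=\alpha(\bar p_l)$. Choose $\delta\in(0,1]$ smaller than all these radii and such that $\|\nabla h\|\ge3\delta$ on $\cK\setminus\bigcup_lO_l$. Let $N=\lceil\Lambda/\delta\rceil$, and fix an integer $M\ge2$ with $\alpha_l(M-1)/2\ge4Ld+1$ for all $l$.

The theorem is trivial when $\mu K$ is bounded by a constant. We may therefore assume $\mu K\ge2M^N$. Since $\mu K\le1/\eps$, we may also assume that $\eps$ is so small that $4L\eps\le\delta$ and, by Lemma~\ref{lem:basic}(a),
\[
L\|q_k\|\le\delta\qquad\text{for }z_0\in\cA_K\text{ and }1/\mu\le k\le K.
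\]
Put $k_i=M^i\lfloor K/M^N\rfloor$ for $0\le i\le N$. Then $k_N\le K$ and $\mu k_0\ge\mu K/M^N-1\ge1$.

\emph{Step 1: each trajectory has a long stay near one saddle.} Let $z_0\in\cA_K$. By Proposition~\ref{prop:length}, the path $(p_k)$ has length at most $\delta$ on one of the $N$ windows $[k_i,k_{i+1}]$. This window contains at least $1/\mu$ steps, so one of them has $\|p_{k+1}-p_k\|\le\mu\delta$. At that step $\|\nabla h(p_k)\|\le2\delta$, so $p_k\in O_l$ for some $l$. Hence
\begin{equation}\label{eq:stay}
\|z_k-\bar p_l\|\le\frac{3\alpha_l}{64L}\qquad\text{for all }k_i\le k\le k_{i+1}.
\end{equation}
Now fix $i$, $l$ and $q_0$. Let $\mathcal P$ be the compact set of $p_0$ such that $p_0+q_0\in\cA_K$ and~\eqref{eq:stay} holds. We bound its $d$-dimensional volume. Below, $\Delta$ denotes the difference between two trajectories started in $\mathcal P+q_0$.

\emph{Step 2: the slice is not contracted quickly.} Put $\kappa=4L\eps\le1$. We claim that $\|\Delta q_k\|\le\kappa\|\Delta p_k\|$ for $k\le K$. This holds for $k=0$. If it holds for some $k<K$, then $\|\Delta z_k\|\le2\|\Delta p_k\|$, and
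\[
\|\Delta p_{k+1}\|\ge(1-2L\mu)\|\Delta p_k\|,\qquad
\|\Delta q_{k+1}\|\le\big((1-\gamma)\kappa+2L\mu\big)\|\Delta p_k\|=\kappa(1-\tfrac\gamma2)\|\Delta p_k\|.
\]
Since $2L\mu\le\gamma/2$, the claim follows. We also obtain $\|\Delta p_0\|\le e^{4L\mu k}\|\Delta p_k\|$. So $\mathcal P$ is the image of the compact set $\mathcal P'=\{p_{k_i}:p_0\in\mathcal P\}$ under an $e^{4L\mu k_i}$-Lipschitz map.

\emph{Step 3: $\mathcal P'$ is thin.} Let $H=\nabla^2h(\bar p_l)$ and $\alpha=\alpha_l$. Within the window, \eqref{eq:stay} and Step 2 give
\[
\Delta p_{k+1}=(I-\mu H)\Delta p_k+\mu w_k,\qquad
\|w_k\|\le\big(\tfrac{3\alpha}{64}+L\kappa\big)\|\Delta p_k\|\le\tfrac\alpha{16}\|\Delta p_k\| .
\]
Let $a_k$ and $b_k$ be the norms of the components of $\Delta p_k$ in the negative and the nonnegative spectral subspace of $H$. If $a_k\ge b_k$, then, as $\mu L\le1$,
\[
a_{k+1}\ge(1+\tfrac78\mu\alpha)a_k\ge e^{\mu\alpha/2}a_k,\qquad b_{k+1}\le b_k+\tfrac18\mu\alpha a_k\le a_{k+1}.
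\]
Fix an eigenvector of $H$ with negative eigenvalue. If $\Delta p_{k_i}$ is parallel to it, this growth continues through the window, while $\|\Delta p_{k_{i+1}}\|\le2R$. So every line in that direction meets $\mathcal P'$ in a set of diameter at most $2Re^{-\alpha(M-1)\mu k_i/2}$. By Fubini's theorem and Step 2,
\[
\operatorname{vol}_d(\mathcal P)\le e^{4Ld\mu k_i}(2R)^de^{-\alpha(M-1)\mu k_i/2}\le(2R)^de^{-\mu k_i}\le(2R)^de^{1-\mu K/M^N}.
\]
It remains to sum over the finitely many pairs $(i,l)$ and integrate over $\|q_0\|\le R$. \qed

\section{Proof of Proposition~\ref{prop:loj}}\label{app:loj}

We construct a short direction $\zeta$ with $\langle\nabla g,\zeta\rangle\ge g$, where $g=g(z)>0$. Let $Q^j=U^j-\bar U$ be the blocks of $q$, and put $X=\bar UV^\T$ and $\bar E=X-Y$. By~\eqref{eq:g}, $\|q\|\le\sqrt{2g}$. The $j$th block of $\bar E$ is $E_j-Q^jV_j^\T$, so $\|\bar E\|\le(1+\sqrt2R)\sqrt g$. Take $\tau$ so small that $\|\bar E\|\le\sigma/2$.

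Let $s=\rank(Y)$, let $X_s$ be a rank-$s$ truncated SVD of $X$, and let $X'=X-X_s$. Then $\|X'\|\le\|\bar E\|$, and the pseudoinverse satisfies $\|X_s^\dagger\|_2\le2/\sigma$. The matrices $P=XX_s^\dagger$ and $P'=X_s^\dagger X$ are the orthogonal projectors onto the column and row spaces of $X_s$. For $\Delta=(\Delta_U,\Delta_V)$ write $\cL(\Delta)=\Delta_UV^\T+\bar U\Delta_V^\T$.

First take $\Delta'=\big((I-P)\bar EX_s^\dagger\bar U,\ (V^\T X_s^\dagger\bar E)^\T\big)$. Then $\|\Delta'\|\le C\sqrt g$ and
\[
\cL(\Delta')=(I-P)\bar EP'+P\bar E=\bar E-X'+N,\qquad N=(I-P)Y(I-P').
\]
Since $N=(I-P)(Y-X_s)Y^\dagger(Y-X_s)(I-P')$, we have $\|N\|\le4\|\bar E\|^2/\sigma\le Cg$.

Next we solve $\cL(\Delta'')=X'$. If $s=r$, then $X'=0$ and we take $\Delta''=0$. In general, $X'=\bar UGV^\T$ with $G=I-V^\T X_s^\dagger\bar U$ and $\|G\|_2\le C$. Let $\{\phi_i\}$ and $\{\psi_l\}$ be orthonormal eigenbases of $\bar U\bar U^\T$ and $VV^\T$, with eigenvalues $a_i^2$ and $b_l^2$, where $a_i,b_l\ge0$. The numbers $x_{il}=\phi_i^\T X'\psi_l$ satisfy $|x_{il}|\le\|G\|_2a_ib_l$, so at most $r^2$ of them are nonzero. Summing over those, put
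\[
H=\sum\frac{x_{il}}{a_i^2+b_l^2}\,\phi_i\psi_l^\T,\qquad\Delta''=(HV,\ H^\T\bar U).
\]
Then $\cL(\Delta'')=HVV^\T+\bar U\bar U^\T H=X'$, and
\[
\|\Delta''\|^2=\sum\frac{x_{il}^2}{a_i^2+b_l^2}\le\frac{\|G\|_2}2\sum|x_{il}|\le\frac r2\|G\|_2\|X'\|\le C\sqrt g .
\]
Thus $\Delta=\Delta'+\Delta''$ satisfies $\cL(\Delta)=\bar E+N$ and $\|\Delta\|\le Cg^{1-\theta}$.

Partition $\Delta_V$ like $V$, and $N$ like $Y$. Let $\zeta$ move $U^j$ by $\Delta_U+Q^j$ and $V_j$ by $\Delta_{V_j}$, so that $\|\zeta\|\le Cg^{1-\theta}$. In the direction $\zeta$, the derivative of $\chi$ is $2\chi$, and the derivative of $E_j$ is $E_j+N_j+Q^j\Delta_{V_j}^\T$. Hence, for small $\tau$,
\[
\langle\nabla g,\zeta\rangle=2g+2\sum_j\langle E_j,N_j+Q^j\Delta_{V_j}^\T\rangle\ge2g-Cg^{5/4}\ge g .
\]
The Cauchy--Schwarz inequality gives $\|\nabla g\|\ge cg^\theta$. \qed

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

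Put $T=\Gamma^b\log(1/\alpha)$ and $K=\lfloor T/\mu\rfloor$. We choose the absolute constant $b$ large first, and then $a\ge b$ large in terms of $b$. This makes $\alpha T^2$ smaller than any prescribed negative power of $\Gamma$. In this appendix, $O(\cdot)$ hides powers of $\Gamma$ that do not depend on $a$ or $b$. Note that $J\le m$ and $\mu\le\eps\le\alpha^2$.

\emph{Initialization.} Let $s=\rank(Y)$, and let $\sqrt JY=P_1\Sigma P_2^\T$ be a compact SVD, so that $\Sigma\succeq I_s$. Set
\[
Z=\begin{bmatrix}A\\V\end{bmatrix},\qquad S=\sqrt J\begin{bmatrix}0&Y\\Y^\T&0\end{bmatrix},\qquad P=\frac1{\sqrt2}\begin{bmatrix}P_1\\P_2\end{bmatrix},\qquad M=P^\T Z,\qquad N=Z-PM .
\]
Then $SP=P\Sigma$, and $S$ is negative semidefinite on the orthogonal complement of the range of $P$. Let $\nu_k$ be the smallest singular value of the $s\times r$ matrix $M_k$.

The entries of $M_0$ are independent $\mathcal N(0,\alpha^2)$. So each row is within distance $\alpha\delta/(2s)$ of the span of the others with probability at most $\delta/(2s)$. Combining this with Markov's inequality, with probability at least $1-\delta$ we have
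\[
\nu_0\ge\frac{\alpha\delta}{2s^{3/2}},\qquad\|z_0\|^2\le\frac{2\alpha^2(Jn+m)r}{\delta}\le1 .
\]
We work on this event. Proposition~\ref{prop:bounded} with $\rho=1$ gives $z_0,\dots,z_K\in B_{R_0}$, with $R_0=O(1)$.

\emph{Reduced dynamics.} Lemma~\ref{lem:basic}(c), applied to the entries of $D$, gives $\|D(p_k)\|=O(\alpha^2T)$ for $k\le K$. We have $A^\T A=\frac12(Z^\T Z+D)$ and $V^\T V=\frac12(Z^\T Z-D)$. With $\eta=2\mu/J$, equation~\eqref{eq:pq} and Lemma~\ref{lem:basic}(b) therefore give
\[
Z_{k+1}=Z_k+\eta\big(SZ_k-\tfrac12Z_kZ_k^\T Z_k\big)+\Xi_k,\qquad\sum_{k<K}\|\Xi_k\|=O(\alpha^2T^2).
\]
On matrices with $P^\T N=0$, the linear map $N\mapsto SN-\frac12NZ_k^\T Z_k$ is self-adjoint and negative semidefinite, with norm $O(1)$. Hence $\|N_{k+1}\|\le\|N_k\|+\|\Xi_k\|$, and $\|N_k\|=O(\alpha)$. Using $Z^\T Z=M^\T M+N^\T N$, we get
\[
M_{k+1}=(I+\eta\Sigma)\big(M_k-\tfrac\eta2M_kM_k^\T M_k\big)+\Xi_k',\qquad\sum_{k<K}\|\Xi'_k\|=O(\alpha^2T^2)\le\frac{\nu_0}2\le\frac12 .
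\]

\emph{Growth.} The function $x\mapsto(1+\eta)(x-\eta x^3/2)$ is increasing on $[0,R_0]$ and is at least $(1+\eta/4)x$ on $[0,1]$. So $\nu_{k+1}\ge(1+\eta/4)\min\{\nu_k,1\}-\|\Xi_k'\|$. The numbers $x_k=\min\{\nu_k,1\}-\sum_{k\le i<K}\|\Xi_i'\|$ then satisfy
\[
x_0\ge\nu_0/2\ge\alpha^2,\qquad x_{k+1}\ge\min\{(1+\eta/4)x_k,\ \tfrac12\}.
\]
For large $b$, it follows that $\nu_k\ge\frac12$ whenever $T/2\le\mu k\le T$.

\emph{Capture.} At the point $PM$, we have $h=J^{-1}\|\frac12MM^\T-\Sigma\|^2$ and $\|\nabla_Ah\|=\sqrt2J^{-1}\|(\frac12MM^\T-\Sigma)M\|$. So $h\le2J\|\nabla h\|^2$ at $PM_k$ when $\nu_k\ge\frac12$. Since $\|N_k\|=O(\alpha)$,
\[
h(p_k)=O\big(\|\nabla h(p_k)\|^2+\alpha\big)\qquad\text{for }T/2\le\mu k\le T.
\]
Lemma~\ref{lem:basic}(c) with $\Phi=h$ gives $\sum_{k<K}\mu\|\nabla h(p_k)\|^2=O(1)$. Hence some $k_*$ in this range has $h(p_{k_*})=O(1/T+\alpha)$. As $1/\tau_0=O(1)$, this is at most $\tau_0$ for large $a$ and $b$. Proposition~\ref{prop:trap} completes the proof. \qed

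\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Put $\eta=2\mu\le\gamma/50\le1/100$, $u^j=\sqrt\eta\,U^j$ and $v^j=\sqrt\eta\,V_j$. A superscript $+$ denotes the next iterate. Then~\eqref{eq:alg} becomes
\begin{equation}\label{eq:scaled}
(u^j)^+=\sum_i\widetilde w_{ji}u^i+(\eta-u^jv^j)v^j,\qquad(v^j)^+=v^j+(\eta-u^jv^j)u^j .
\end{equation}
Let $s\in\{\pm1\}^J$ be the given eigenvector. The plane $u^j=s_ju$, $v^j=s_jv$ is invariant. On it the iteration is the map
\[
\Psi(u,v)=\big((1-\gamma)u+ev,\ v+eu\big),\qquad e=\eta-uv .
\]
Expanding the product $u^+v^+$ gives
\begin{equation}\label{eq:e}
u^+v^+=(1-\gamma)uv+e(v^2+uu^+),\qquad e^+=\gamma\eta+(1-\lambda)e,\qquad\text{where }\lambda=\gamma+v^2+uu^+ .
\end{equation}
Let $\Omega=\{0<u<v,\ uv<\eta\}$. On $\Omega$ we have $u<\sqrt\eta$ and $v^+-u^+=(1-e)(v-u)+\gamma u$. It follows that
\begin{equation}\label{eq:omega}
0<u^+<v^+,\qquad0<uu^+<2\eta,\qquad 0<2euv\le(v^+)^2-v^2\le\eta .
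\end{equation}
So the first time $\ell$ at which an orbit leaves $\Omega$ is the first time at which $e_\ell\le0$.

\subsection*{Part (a)}

We use a shooting argument to find an orbit that drifts to infinity inside $\Omega$, and then show that some nearby orbits blow up. The drifting orbit is akin to the delayed trajectories seen in slow passage through a period-doubling bifurcation~\cite{baesens91}.

Let $O=\{0<u<v<\nu\}$, with $\nu\le\sqrt\eta$ so small that $O$ corresponds to interior points of $B_\rho$. On $O$ we have $\lambda<1$, so $\ell\ge2$.

\emph{Step 1: the parity of $\ell$ is locally constant on $O$ wherever $\ell$ is finite.} If $e_\ell<0$, then $\ell$ itself is locally constant. Suppose $e_\ell=0$. Then $e_{\ell+1}=\gamma\eta>0$ and $e_{\ell+2}=\gamma\eta(2-\lambda_{\ell+1})$. It suffices to show that $\lambda_{\ell+1}>2$, for then all nearby orbits exit at time $\ell$ or $\ell+2$.

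By~\eqref{eq:e}, $(\lambda_{\ell-1}-1)e_{\ell-1}=\gamma\eta$. Since $0<e_{\ell-1}<\eta$, we get $\lambda_{\ell-1}>1+\gamma$. By~\eqref{eq:omega}, $\lambda_{\ell-2}\ge\lambda_{\ell-1}-3\eta>1$. Then~\eqref{eq:e} gives $e_{\ell-1}<\gamma\eta$, and therefore $\lambda_{\ell-1}>2$.

Write $u,v,e$ for the values at time $\ell-1$, and $(a,b)$ for the point at time $\ell$, so that $ab=\eta$. Put $\kappa=2-\gamma-b^2$. Direct computation gives $v_{\ell+1}=b$, $u_{\ell+1}=(1-\gamma)a$ and $u_{\ell+2}=(1-\gamma\kappa)a$. Thus
\[
\lambda_{\ell+1}-2=-\kappa+(1-\gamma)(1-\gamma\kappa)a^2,\qquad0<\lambda_{\ell-1}-2=-\kappa-(b^2-v^2)+ua .
\]
If $\kappa\le0$, the first identity gives $\lambda_{\ell+1}>2$. If $\kappa>0$, the second gives $\kappa<2\eta$ and $\lambda_{\ell-1}<2+2\eta$. Hence $e\ge0.9\gamma\eta$ and $b^2\ge1.48$. As $uv=\eta-e>\eta/2$, we get $b^2-v^2\ge0.9\gamma\eta^2$ from~\eqref{eq:omega}. Also $ub=\eta-e+eu^2<ab$, so $u<a$. Using $a^2=\eta^2/b^2$, we conclude that
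\[
\lambda_{\ell+1}-\lambda_{\ell-1}\ge b^2-v^2-\gamma(1+\kappa)a^2\ge(0.9-0.7)\gamma\eta^2>0 .
\]

\emph{Step 2: some orbit drifts to infinity in $\Omega$.} If $\ell$ were finite throughout the connected set $O$, its parity would be constant there. But for $w\in O$ near the origin, $\Psi(w)\in O$ and $\ell(\Psi(w))=\ell(w)-1$. So some $w^*\in O$ has $\ell=\infty$.

Along its orbit $v_k$ increases, and~\eqref{eq:e} gives $u_kv_k\ge\eta\min\{\frac12,v_0^2\}$ for $k\ge1$. If $v_k$ were bounded, then $\lambda_k$ would be bounded and~\eqref{eq:omega} would force $e_k\to0$. This contradicts~\eqref{eq:e}, so $v_k\to\infty$. Fix $k_0$ and an open disc $O'\subset O$ about $w^*$ on which $\ell>k_0$ and $v_{k_0}>20$.

\emph{Step 3: some orbit from $O'$ leaves $\Omega$.} The Jacobian determinant of $\Psi^{k_0}$ is a polynomial that does not vanish at the origin. So $\Psi^{k_0}(O')$ has interior, and contains two distinct points with the same second coordinate. Suppose both of their orbits stay in $\Omega$. At any given step, label the two points $(u,v)$ and $(u',v')$ so that $20<v\le v'$. Their difference obeys
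\[
\Delta u^+=(1-\gamma-v^2)\Delta u+(e'-u'v)\Delta v,\qquad\Delta v^+=(e'-uv)\Delta u+(1-uu')\Delta v .
\]
All coefficients except the first have modulus at most one. So $|\Delta v|\le|\Delta u|$ implies $|\Delta u^+|\ge398|\Delta u|$ and $|\Delta v^+|\le2|\Delta u|$. Then $|\Delta u|\to\infty$, which is impossible in $\Omega$.

\emph{Step 4: some orbit from $O'$ reaches $\min\{|u|,|v|\}>4$.} If $|u|\le\frac12$ and $v\ge10$, then
\[
\lambda=\gamma+(1-u^2)v^2+(1-\gamma)u^2+\eta uv\ge12.
\]
At such a point, \eqref{eq:e} shows that
\begin{equation}\label{eq:amp}
e\notin(0,\gamma\eta)\quad\Longrightarrow\quad e^+\notin[0,\gamma\eta)\ \text{ and }\ |e^+|\ge10|e| .
\end{equation}
We claim that if an orbit from $O'$ has $|u_i|\le\frac12$ for all $i\le k$, where $k\ge k_0$, then $v_k\ge10$. For $k\le\ell$ we even have $v_k>20$. For $k>\ell$, induction and~\eqref{eq:amp} give
\[
|v_k-v_\ell|\le\tfrac12\sum_{\ell\le i<k}|e_i|\le\tfrac1{18}|e_k|\le\tfrac1{18}\big(\eta+\tfrac12|v_k|\big),
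\]
which implies $v_k\ge10$.

An orbit from $O'$ with $\ell<\infty$ cannot satisfy $|u_k|\le\frac12$ forever. Indeed, $|e_k|$ would grow exponentially by~\eqref{eq:amp}, whereas $|e_k|\le\eta+v_k/2$ and $v_{k+1}\le v_k+\eta$. By Step 3, there is therefore a first time $k>k_0$ at which some orbit from $O'$ has $|u_k|\ge\frac12$. The orbit of $w^*$ has $|u_k|<\frac12$, so by continuity some orbit from $O'$ has $|u_k|=\frac12$. For this orbit $v_k\ge10$, and
\[
|u_{k+1}|\ge\tfrac12(v_k^2-1)-\eta v_k>4,\qquad v_{k+1}\ge\tfrac34v_k-\eta>4 .
\]

\emph{Step 5: blow-up in the full space.} Put $N=\max_j\max\{|u^j|,|v^j|\}$ and $P=\max_j|u^jv^j|$, and consider the open set $\{P>4N\}\subset\R^{2J}$. It contains the point found in Step 4. In this set, a node $j$ attaining $P$ has $|u^j|,|v^j|>4$, so $P>16$. By~\eqref{eq:scaled},
\[
|(u^j)^+|\ge P|v^j|-2N\ge\tfrac12P|v^j|,\qquad|(v^j)^+|\ge P|u^j|-2N\ge\tfrac12P|u^j| .
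\]
Thus $P^+\ge P^3/4$, while $N^+\le(P+2)N<P^2/2$. So the set is forward invariant, and $P\to\infty$ along every orbit in it. Since $F=\sum_j(u^jv^j/\eta-1)^2$, we get $F\to\infty$. The preimage of the set under $k+1$ iterations is open and meets the interior of $B_\rho$. \qed

\subsection*{Part (b)}

Choose $c\le1/100$ so that $((R+1)^2+2)\eta\le\gamma$. Start on the invariant plane at
\[
v_0=\rho\sqrt{\frac{\eta}{8J}},\qquad u_0=\frac{\beta\eta}{v_0},\qquad\text{where }\beta=\frac{v_0^2}{\gamma+v_0^2}\in\Big[\frac{v_0^2}{2\gamma},\ \frac12\Big].
\]
This point lies in $\Omega$ and has $\|z_0\|\le\rho/2$. While the orbit is in $\Omega$ and $\|z_k\|\le R+1$, we have $v_0^2\le v^2+uu^+\le\gamma$. By~\eqref{eq:e}, the quantity $w=uv/\eta$ then satisfies
\[
(1-\gamma-v_0^2)w+v_0^2\le w^+\le(1-2\gamma)w+\gamma .
\]
So $w$ remains in $[\beta,\frac12]$, and the orbit remains in $\Omega$. By~\eqref{eq:omega}, each step increases $v^2$ by at least $\beta\eta^2\ge\rho^2\eta^3/(16J\gamma)$. Since $v^2\le(R+1)^2\eta$ in $B_{R+1}$, the orbit first leaves $B_{R+1}$ at a step $K\le C\gamma/\mu^2$.

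On $B_{R+2}$ the full iteration is $(1+\mu L)$-Lipschitz, with $L$ depending only on $J$ and $R$. Every initial point within distance $\min\{1,\rho/2\}e^{-\mu LK}$ of $z_0$ therefore stays within distance one of this orbit up to step $K$, and so leaves $B_R$. These points form a ball inside $B_\rho\subset\R^{2J}$ whose relative volume is at least $e^{-C\gamma/\mu}$. \qed

\end{document}
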